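# Hardness of Choosing the Privacy Level in Universally Truthful Crowdsensing Auctions with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy-preserving crowdsensing auctions such as LEPA announce one privacy level and then buy enough reports to meet the accuracy target of every task. The cheapest level depends on the users' private costs, so it is natural to let the auction choose it. We show that this choice is hard even for randomized auctions, if they are truthful for every outcome of their coins.

In our setting sensors have measurement error, three privacy levels are available, and each of the $n$ users holds only two private numbers. With at most two candidates per task, total cost can be approximated within a factor 2 when incentives are ignored. Yet no polynomial-time universally truthful auction has expected ratio $n^{1/2-\eta}$, for any $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This bound uses exponentially separated levels. When the levels are within a factor $n$ of one another and tasks have at most three candidates, we exclude ratio $2^{(\log n)^{1-\eta}}$ unless NP has quasi-polynomial circuits, although a 3-approximation algorithm exists. Both results follow from a local version of Roberts' theorem that needs the approximation guarantee only in expectation.

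## 1. Introduction

### 1.1 Motivation

A fusion center (FC) that collects locally perturbed data must decide how much noise its users add. With a small privacy parameter $\epsilon$, each report is cheap but many are needed. With a large $\epsilon$, few reports suffice but each is expensive.

LEPA, by Zhang, He, Zhang and Chen [1], is an auction for this setting. Each user bids a sensing cost and a unit privacy cost, and a greedy rule selects the winners. Its authors observe in simulation that an intermediate $\epsilon$ is best, and they suggest finding it numerically. Their truthfulness proof, however, requires $\epsilon$ to be fixed before the bids arrive, which merges each user's two numbers into one. The best $\epsilon$ depends on the very costs that the auction is meant to elicit.

Can an efficient truthful auction choose the level as well as the winners? Either requirement alone is easy to meet. The VCG mechanism is truthful and optimal, but it solves an NP-hard problem. Running a covering algorithm at each level and keeping the best result is efficient, but need not be truthful.

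Randomization is the standard remedy for such conflicts, and it is difficult to rule out for two reasons. First, a guarantee in expectation applies only to bids chosen independently of the coins, whereas a reduction would like to fix the coins and then probe the auction adaptively. Second, an auction may weight its users at random. A few very heavy users can then decide the level and conceal the hard part of the instance.

### 1.2 Summary of Main Contributions

We consider total cost, a common level chosen from three given values, and sensors with measurement error. Let $K$ be the ratio of the largest level to the smallest. Both lower bounds apply to every polynomial-time universally truthful auction.

- **A polynomial gap (Theorem 9).** With at most two candidates per task and $K\le 2^{n^2}$, ratio $n^{1/2-\eta}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without incentives the ratio is at most 2.
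- **An almost polynomial gap for a polynomial range of levels (Theorem 10).** With at most three candidates per task and $K\le n$, ratio $2^{(\log n)^{1-\eta}}$ is impossible unless NP has quasi-polynomial circuits. Without incentives the ratio is at most 3.
- **A structure theorem (Theorem 8).** On our instances, with high probability near any prescribed bid profile, the auction chooses the level according to a weighted sum of the users' costs. The weights can be measured, and they hardly change when other users' bids switch covering constraints on.

The bounds do not cover error-free sensors, which is the case treated in [1], or auctions that are truthful only in expectation.

### 1.3 Organization of This Paper

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 builds the instances, and Section 5 analyzes truthful auctions on them. Section 6 concludes. Two longer proofs are in the appendix.

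## 2. Related Work

Ghosh and Roth [2] introduced auctions for differential privacy. Jin et al. [3] and Zhang et al. [1] combined privacy compensation with covering constraints in crowdsensing. Fallah et al. [4] optimize individual privacy levels in a Bayesian model with one private parameter per user.

A second line of work separates truthful mechanisms from approximation algorithms. Lavi, Mu'alem and Nisan [6] and Papadimitriou, Schapira and Singer [7] follow Roberts [5] in showing that truthful mechanisms in their domains are affine maximizers. They then prove such maximizers inefficient. Dobzinski [8], Dobzinski and Vondrák [9], and Daniely, Schapira and Shahaf [10] instead make one bidder's choice from a large menu hard. The results of [8, 9] include randomized mechanisms. These arguments use valuations whose complexity grows with the instance. Here a user has two numbers and at most four options. Deterministic bounds do not automatically extend to random coins: Dobzinski [11] gives a problem with an unbounded deterministic gap and a universally truthful 2-approximation.

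For covering problems, Dughmi and Roughgarden [12] and Minooei and Swamy [13] note that mechanisms optimizing over a restricted range cannot give multiplicative guarantees. This excludes one technique, and [13] obtains good truthful mechanisms for multidimensional vertex cover by other means. We are not aware of an earlier polynomial separation for total cost that applies to all universally truthful mechanisms and uses two private numbers per agent.

Our exchange lemma adapts the three-outcome comparison behind Roberts' theorem, and the strict monotonicity in Lemma 1 is the property used in [6]. The proof of Theorem 10 uses nonuniform advice, as [7, 9] do, and backwards analysis of a random order [17].

## 3. Problem Formulation

### 3.1 System Overview

An *instance* has $n$ users, a set of tasks, and a finite set $\mathcal E$ of privacy levels. Task $j$ can be performed by a public set $N_j$ of *candidates*. The *frequency* is $\max_j|N_j|$, and $K=\max\mathcal E/\min\mathcal E$. The FC chooses one level $\epsilon\in\mathcal E$ and a set $S$ of winners. Each winner reports on all her tasks at that level.

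### 3.2 Privacy versus Accuracy

A reading for task $j$ has an independent zero-mean measurement error of variance $\sigma_j^2$. If the data range is $\zeta$, the Laplace mechanism adds noise of variance $2\zeta^2/\epsilon^2$. By Chebyshev's inequality, the average of the reports is within $\alpha_j$ of the true value with probability at least $1-\delta_j$ once their number reaches

$$
r_j(\epsilon)=\frac{\sigma_j^2+2\zeta^2/\epsilon^2}{\alpha_j^2\delta_j}=\kappa_j+\frac{\rho_j}{\epsilon^2}.
$$

We take the rationals $\kappa_j\ge0$ and $\rho_j>0$ as input. The requirement in [1] has $\kappa_j=0$. An outcome $(\epsilon,S)$ is *feasible* if $|S\cap N_j|\ge r_j(\epsilon)$ for every $j$.

### 3.3 Auction Model

As in [1], user $i$ has a private sensing cost $s_i\ge0$ and a private unit privacy cost $p_i\ge0$. She incurs $s_i+\epsilon p_i$ if she wins and nothing otherwise. Her utility is her payment minus this cost. Bids are rational.

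**Definition 1 (Universal truthfulness).** An auction draws a random string $\omega$ independently of the bids, and returns a feasible outcome and payments. It is *universally truthful* if truthful bidding is a dominant strategy for every fixed $\omega$. It runs in *polynomial time* if, for every $\omega$, its running time is polynomial in the length of the instance and bids.

### 3.4 Design Objective

Let $\mathrm{OPT}$ be the least total cost $\sum_{i\in S}(s_i+\epsilon p_i)$ of a feasible outcome. The payment analysis in [1] also proceeds through a total cost problem.

**Definition 2 (Ratio).** An auction has *ratio* $\beta$ on an instance if its expected total cost is at most $\beta\cdot\mathrm{OPT}$ at every bid profile.

At a fixed level the problem is set multicover, which has an $f$-approximation algorithm at frequency $f$ [14]. Trying every level therefore gives ratio $f$ without incentives.

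## 4. Hard Instances

### 4.1 Instance Construction

Let $\mathcal H$ be a hypergraph on $V=\{1,\dots,P-1\}$ with edges of size two or three. The *main users* are $V_0=V\cup\{0\}$. A subset of $V_0$ is *removable* if it contains no edge. Throughout, $P$ is sufficiently large. For an integer $\Lambda\ge P^{600}$, put

$$
z_1=P^{30},\qquad z_3=P^{60},\qquad Q=P^{70},
$$
$$
\epsilon_1=1/Q,\qquad \epsilon_2=\epsilon_1+1,\qquad \epsilon_3=\epsilon_1+\Lambda .
$$

We call $\epsilon_1,\epsilon_2,\epsilon_3$ levels 1, 2 and 3. The exponents are not optimized.

A *plain task* has $r(\epsilon)=\epsilon_1^2/\epsilon^2$, so it needs one winner at every level. For $\ell\in\{1,2\}$, an *$\ell$-task* has two candidates and

$$
r(\epsilon)=1-\epsilon_1^2/\epsilon_{\ell+1}^2+\epsilon_1^2/\epsilon^2 .
$$

It needs both candidates at levels up to $\ell$, and one at higher levels.

There are four auxiliary users, whose bids never change. User $g$ bids $(0,0)$, user $h$ bids $(z_1,0)$, and users $h',h''$ bid $(0,z_3/\epsilon_3)$. The tasks are:

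- a plain task for each edge of $\mathcal H$;
- a 2-task $\{i,g\}$ for each $i\in V_0$;
- a 1-task $\{h,g\}$ and a plain task $\{h',h''\}$.

Thus **all main users win at levels 1 and 2**. At level 3, the sets of main users that can lose together are exactly the removable sets. The least auxiliary cost lies in $[z_1,z_1+1]$ at level 1, is at most 1 at level 2, and equals $z_3$ at level 3. No user is indispensable.

Fix a universally truthful auction with ratio $\beta\le\sqrt P$ on this instance.

### 4.2 Bid Profiles

Let $\Omega=2^{P^2}$. For each main user draw $\xi_i,\xi_i'$ independently and uniformly from $\{k/(2\Omega\epsilon_3):0\le k<\Omega\}$. A *draw* consists of these numbers and $\omega$. All calls to the auction use the same draw.

A *profile* is a pair $(x,d)$ of vectors in $\{0,\dots,Q\}^{V_0}$. It stands for the bids

$$
s_i=1+x_i-\epsilon_1d_i+\xi_i',\qquad p_i=d_i+\xi_i .
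$$

Winning at levels 1, 2 and 3 then costs user $i$

$$
1+x_i,\qquad 1+x_i+d_i,\qquad 1+x_i+\Lambda d_i,
$$

plus terms in $[0,1]$ that do not depend on the profile. Her four *options* are losing and winning at each level. Her option determines the level, since she can lose only at level 3.

A profile is *clean* unless some user with $d_i\ge1$ wins at level 3. It is *safe* if every profile differing from it in at most three main users is clean.

### 4.3 Thresholds and Weights

We write $e_i$ for a unit vector, $\mathbf 1_A$ for an indicator vector, and $A+i$ for $A\cup\{i\}$. Sets named $A$ always contain user 0. The minimum of an empty set is $\infty$.

Let $\mathcal D$ be the set of $d$ for which $(0,d)$ has level 1. For $i\in A$ define

$$
t_i(A)=\min\{t\in\mathbb Z_{\ge0}:\mathbf 1_A+te_i\in\mathcal D\},\qquad w_i(A)=\frac{t_0(A)}{t_i(A)}.
$$

Define $t_i^-$ and $t_i^+$ like $t_i(A)$, with $\mathbf 1_A$ replaced by $\mathbf 1_{V_0}$ and by $0$ respectively. The *weight* of $i\in V$ is $w_i=w_i(\{0,i\})$.

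For $y\in\mathbb Z_{\ge0}^V$ and an integer $y_0\ge0$, let $\langle A,y;y_0\rangle$ be the profile with

$$
(x_i,d_i)=\begin{cases}(y_i,1),&i\in A,\\ (y_i+1,0),&i\notin A.\end{cases}
$$

We abbreviate $\langle A,y;0\rangle$ to $\langle A,y\rangle$. Users in $A$ are very expensive at level 3, so they lose whenever the profile is clean and has level 3. Finally, let

$$
F_A(y)=\min\{y_0\le P^{62}:\langle A,y;y_0\rangle\text{ has level }3\}.
$$

When this is finite, $\langle A,y;F_A(y)\rangle$ is the *threshold profile*. Each quantity defined here can be computed with $P^{O(1)}$ calls to the auction.

## 5. Theoretical Analysis

### 5.1 Consequences of Truthfulness

If user $i$ changes $(x_i,d_i)$ by $(u,v)$, the costs of losing and of winning at levels 1, 2, 3 change by

$$
(0,\ u,\ u+v,\ u+\Lambda v). \tag{1}
$$

**Lemma 1 (No ties).** With probability $1-O(1/P)$, the following holds at all profiles. If a change by one main user changes her option, then the new option has a strictly smaller entry in (1) than the old one.

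*Proof.* Fix $\omega$ and the other bids. By truthfulness, each option available to user $i$ carries a fixed payment, and she receives an option of maximum utility. This menu does not depend on $(\xi_i,\xi_i')$. Indifference between two options is a nontrivial linear equation in $(\xi_i,\xi_i')$, so it has probability at most $1/\Omega$.

There are at most $6P(Q+1)^{2P}$ choices of a user, a profile and a pair of options. Hence with probability $1-O(1/P)$ the best option is always unique. Adding the strict preferences before and after the change proves the claim. ∎

From now on we consider only such draws. Every probability below is that of the stated event together with the absence of ties.

**Lemma 2 (Monotonicity).**

(a) Lowering $x_i$ does not change the option of a winner $i$. If $(x,d)$ has level 1 or 2, then $(x',d)$ has the same level for all $x'\le x$. In particular, raising $x$ preserves level 3.

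(b) The set $\mathcal D$ is closed upwards. Hence $t_i^-\le t_i(A)\le t_i^+$.

(c) A change by $(u,-u)$ with $u\ge0$ preserves level 3.

(d) $F_A(y)$ is nonincreasing in $y$ and nondecreasing in $A$.

*Proof.* In (a), vector (1) has the form $(0,-u,-u,-u)$, so a winner keeps her option. At levels 1 and 2 all main users win, and we lower their coordinates one at a time. In (b), the vector is $(0,0,v,\Lambda v)$, so level 1 persists. In (c), it is $(0,u,0,-(\Lambda-1)u)$, so neither a loser nor a winner at level 3 can move to level 1 or 2. Part (d) follows from (a) and (c). ∎

The next lemma converts comparisons between levels 1 and 2 into exchange rates for the choice of level 3.

**Lemma 3 (Exchange).** Let $(x,d)$ have level 3, and let $i\ne j$ satisfy $d_i,d_j\ge1$. Suppose that $0\le t\le x_i$, that $0\le t'\le Q-x_j$, and that $d+te_i$ and $d+t'e_j$ have entries at most $Q$, with

$$
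d+te_i\notin\mathcal D,\qquad d+t'e_j\in\mathcal D .
$$

If all profiles differing from $(x,d)$ only in users $i,j$ are clean, then $(x-te_i+t'e_j,\,d)$ has level 3.

*Proof.* We make four changes, each preserving level 3.

1. User $i$, who loses by cleanliness, changes by $(-t,t)$. By Lemma 1 she still loses or the level becomes 1. In the second case Lemma 2(a) gives $d+te_i\in\mathcal D$, a contradiction.
2. User $j$, who loses by cleanliness, changes by $(0,t')$. No entry of (1) is negative, so she still loses.
3. User $i$ changes by $(0,-t)$. Vector (1) is $(0,0,-t,-\Lambda t)$, so the level cannot become 1. If it became 2, then $(0,d+t'e_j)$ would have level 2 by Lemma 2(a), a contradiction.
4. User $j$ changes by $(t',-t')$, and Lemma 2(c) applies. ∎

### 5.2 Consequences of the Approximation Guarantee

**Lemma 4 (Probability bounds).** For each main user $i$ and $4P\le t\le z_3$,

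$$
\Pr[t_i^-\le t]\le 2\beta t/z_1,\qquad \Pr[t_i^+>t]\le3\beta z_1/t. \tag{2}
$$

For each fixed removable $A$ and $4P\le t\le P^{62}$,

$$
\Pr[F_{\{0\}}(0)\le t]\le2\beta t/z_3,\qquad \Pr[F_A(0)>t]\le3\beta z_3/t. \tag{3}
$$

Each fixed profile is unsafe with probability at most $P^{500}/\Lambda$.

Appendix A gives the proof.

Call a draw *typical* if it has no ties, $F_{\{0\}}(0)>P^{58}$, and $P^{27}<t_i^-\le t_i^+\le P^{33}$ for all $i$. A draw is typical with probability $1-O(1/P)$. In that case every $w_i(A)$ lies in $[P^{-6},P^6]$.

Call $A$ *regular* if $F_A(0)<\infty$ and $\langle A',0\rangle$ is safe for every set

$$
A'=\{0,i\}\cup(A\cap\{1,\dots,k\}),\qquad i\in A,\quad 0\le k<P.
$$

By Lemma 4, each fixed removable $A$ satisfies

$$
\Pr[A\text{ is not regular}]\le 4\beta/P^2. \tag{4}
$$

### 5.3 Linear Structure

In this subsection the draw is typical, and every argument of $F_A$ has entries at most $P^{68}$. We write $a^+=\max(a,0)$.

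**Lemma 5 (Winners and losers).** Let $j\notin A$ and $F_A(y)<\infty$. If $j$ wins at the threshold profile, then lowering $y_j$ leaves $F_A(y)$ unchanged. If she loses, then $F_{A+j}(y)=F_A(y)$.

*Proof.* The first claim follows from Lemma 2(a) and (d). For the second, let $j$ change by $(-1,1)$. By Lemma 1 she still loses or the level becomes 1. The latter would give $\mathbf 1_{A+j}\in\mathcal D$, contradicting $t_j^->0$. Thus $F_{A+j}(y)\le F_A(y)$, and Lemma 2(d) gives equality. ∎

**Lemma 6 (Linearity).** Let $i\in A\setminus\{0\}$ and $F_A(y)<\infty$. Suppose that all profiles differing from $\langle A,y\rangle$ only in users $0,i$ are clean. Then, for integers $u\ge0$,

$$
\left|F_A(y+ue_i)-\big(F_A(y)-w_i(A)u\big)^+\right|\le P^{36}.
$$

*Proof.* Write $F=F_A(y)$, $F'=F_A(y+ue_i)$, $t_0=t_0(A)$, $t_i=t_i(A)$, $w=t_0/t_i$ and $\theta=P^{-27}$. By Lemma 3, level 3 is preserved if we lower $y_0$ by at most $t_0-1$ and raise $y_i$ by $t_i$. The same holds with $0$ and $i$ interchanged.

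Start at $\langle A,y;F\rangle$ and apply the first exchange $\lfloor u/t_i\rfloor$ times, lowering $y_0$ as far as allowed each time. Then raise coordinate $i$ to $y_i+u$. This gives

$$
F'\le\big(F-(1-\theta)wu+t_0\big)^+\le(F-wu)^++\theta F+t_0 .
$$

Next start at $\langle A,y+ue_i;F'\rangle$. At most $\lceil u/(t_i-1)\rceil$ exchanges of the second kind remove the extra $u$. We stop earlier if $y_0$ reaches $F$. In both cases

$$
F\le F'+(1+\theta)wu+t_0 .
$$

Hence $F'\ge(F-wu)^+-\theta F-t_0$, the case $wu>F$ being trivial. Finally, $\theta F+t_0\le P^{35}+P^{33}\le P^{36}$. ∎

So far the exchange rates could depend on $A$. The next lemma shows that this dependence is negligible.

**Lemma 7 (Stability of weights).** Let $i\in A\setminus\{0\}$ and $j\notin A$. If $F_{A+j}(0)<\infty$ and $\langle A,0\rangle$ is safe, then

$$
|w_i(A)-w_i(A+j)|\le2P^{-15}.
$$

*Proof.* All profiles used below differ from $\langle A,0\rangle$ only in users $0,i,j$, so they are clean. Put $F=F_A(0)$, and note that $P^{58}<F\le F_{A+j}(0)\le P^{62}$. Choose an integer $0\le v\le P^{68}$ with

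$$
F_{A+j}(0)-w_j(A+j)\,v\in[F/2,\ F/2+P^6].
$$

By Lemma 6, $F_{A+j}(ve_j)=(1/2+o(1))F$. Let $u=P^{51}$, so that $u$ times any weight is $o(F)$. Lemma 6 also gives $F_A(ue_i)=(1-o(1))F$.

For both $y=ve_j$ and $y=ve_j+ue_i$ we therefore have

$$
F_A(y)\le F_{A+j}(y)\le(1/2+o(1))F<F_A(y-ve_j).
$$

By Lemma 5, user $j$ loses at both threshold profiles, and $F_A(y)=F_{A+j}(y)$ at both points. By Lemma 6, the difference between the values at these two points is within $P^{36}$ of both $w_i(A)u$ and $w_i(A+j)u$. Dividing by $u$ proves the claim. ∎

**Theorem 8 (Local linear structure).** For a typical draw, the following hold.

(a) Let $A$ be regular and let $y$ be supported on $A$. Suppose that $\langle A,y'\rangle$ is safe whenever $y'$ keeps an initial segment of the coordinates of $y$ and is zero elsewhere. Then

$$
F_A(y)\le\Big(F_A(0)-(1-1/P)\sum_iw_iy_i\Big)^++P^{37}.
$$

(b) Let $i\notin A$, let $A+i$ be regular, and let $\langle A,y\rangle$ be safe. Then $F_A(y-y_ie_i)-F_A(y)$ is zero if $i$ wins at the threshold profile of $y$. Otherwise it is at most $(1+1/P)w_iy_i+P^{36}$.

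*Proof.* Let $A$ be any regular set containing $i\ne0$. Add its members to $\{0,i\}$ in increasing order and apply Lemma 7 at each step. This gives

$$
|w_i(A)-w_i|\le2P^{-14}\le w_i/P.
$$

Part (a) now follows by applying Lemma 6 to one coordinate at a time.

In (b), all values are finite by Lemma 2(d), and the winning case is Lemma 5. If $i$ loses, then

$$
F_A(y-y_ie_i)\le F_{A+i}(y-y_ie_i)\le F_{A+i}(y)+w_i(A+i)y_i+P^{36}
$$

by Lemmas 2(d) and 6, while $F_{A+i}(y)=F_A(y)$ by Lemma 5. ∎

### 5.4 Lower Bounds

**Theorem 9 (Polynomial gap).** Let $0<\eta<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time universally truthful auction has ratio $n^{1/2-\eta}$ on all instances of Section 3 with three levels, frequency two and $K\le2^{n^2}$.

*Proof.* Put $\gamma=\eta/2$. By Zuckerman [15], it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\gamma}$ from those with independence number at most $N^\gamma$.

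Take such a graph as $\mathcal H$, and put $P=N+1$ and $\Lambda=2^{P^2}$. Then $n=N+5$, $K\le2^{n^2}$ and $\beta=n^{1/2-\eta}\le\sqrt P$. There are only $2^{O(P\log P)}$ profiles. By Lemma 4 and (4), with probability $1-o(1)$ the draw is typical, all profiles are safe, and all sets $\{0,i\}$ are regular. We assume these events.

The reduction computes the weights and sets

$$
Z=\lfloor z_3/\sqrt N\rfloor,\qquad y_i=\lceil Z/w_i\rceil\quad(i\in V).
$$

Thus $Z\le w_iy_i\le Z+P^6$. It accepts if $F_{\{0\}}(y)\le Z$.

Suppose that $I$ is an independent set of size at least $N^{1-\gamma}$, and put $A=I+0$. By (3) and (4), with probability $1-o(1)$ the set $A$ is regular and $F_A(0)\le N^{1/2-\gamma}z_3/2$. Let $y_I$ agree with $y$ on $I$ and be zero elsewhere. Since $|I|Z\ge(1-o(1))N^{1/2-\gamma}z_3$, Lemma 2(d) and Theorem 8(a) give

$$
F_{\{0\}}(y)\le F_A(y_I)\le P^{37}<Z .
$$

Suppose instead that all independent sets have size at most $N^\gamma$. By (3), with probability $1-o(1)$ we have $F_{\{0\}}(0)>3N^\gamma Z$. While some user in $V$ with a positive coordinate wins at the current threshold profile, set her coordinate to zero. This leaves $F_{\{0\}}$ unchanged.

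When the process ends, the users with positive coordinates all lose. They therefore form an independent set. Zeroing their coordinates one at a time and applying Theorem 8(b) gives

$$
F_{\{0\}}(0)-F_{\{0\}}(y)\le2N^\gamma Z .
$$

Hence $F_{\{0\}}(y)>Z$. The reduction runs in polynomial time and errs with probability $o(1)$. ∎

In this proof $y$ depends on the coins in every coordinate. We needed all profiles to be clean, and this forced $K$ to be exponential. The next theorem avoids that dependence.

**Theorem 10 (Polynomial range of levels).** Let $0<\eta<1$. Suppose that a polynomial-time universally truthful auction has ratio $2^{(\log n)^{1-\eta}}$ on all instances of Section 3 with three levels, frequency at most three and $K\le n$. Then every language in NP has circuits of quasi-polynomial size.

Appendix B gives the proof. It encodes the graph in the bids of additional *switch* users, so that the weights are fixed before the graph is chosen. Each vertex is then represented by a random group of users. At a suitable sample size these groups have nearly equal weight, which removes the need to rescale individual bids.

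### 5.5 Discussion

Both theorems extend to a long-term auction over $T\ge2$ slots that chooses one level from the bids and is universally truthful for total utility. They do so even under LEPA's requirement that each user be selected in a fraction $D$ of the slots, provided $D\le1-1/T$. Set all bids after the first slot to zero. Selecting everyone in those slots meets the requirement at no cost, so the long-term auction induces a one-slot auction with the same ratio.

Some dependence on $K$ is unavoidable. A feasible winner set stays feasible at the largest level, where it costs at most $K$ times as much. Announcing that level therefore loses at most a factor $K$ beyond the ratio of a fixed-level auction. Under its complexity assumption, Theorem 10 shows that universal truthfulness does not allow a ratio polylogarithmic in $n$ and $K$.

## 6. Conclusion

When sensors have measurement error, choosing among three privacy levels separates efficient universally truthful auctions from efficient algorithms. Under the stated complexity assumptions, the gap in total cost is polynomial for exponentially separated levels and almost polynomial for polynomially separated ones. It arises with two private numbers per user.

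We leave open the cases of truthfulness in expectation, a continuum of levels, and error-free sensors. Our proof uses measurement error to make a user necessary at two widely separated levels and dispensable at a third.

## Appendix A. Proof of Lemma 4

Consider a profile chosen independently of $\omega$. By Markov's inequality, an event that forces total cost at least $c$ has probability at most $\beta\,\mathrm{OPT}/c$. Put $\bar t=\lfloor t\rfloor$. The four bounds follow from the four rows below.

| Profile | Upper bound on OPT | Event | Cost is at least |
|---|---|---|---|
| $(0,\mathbf 1_{V_0}+\bar te_i)$ | $t+4P\le2t$, using level 2 | level is 1 | $z_1$ |
| $(0,\bar te_i)$ | $2z_1$, using level 1 | level is not 1 | $\bar t$ |
| $\langle\{0\},0;\bar t\rangle$ | $t+4P\le2t$, using level 2 | level is 3 | $z_3$ |
| $\langle A,0;\bar t\rangle$ | $2z_3$, using level 3 without $A$ | level is not 3 | $\bar t$ |

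Each event in (2) and (3) implies the event in its row, by the definitions and Lemma 2.

At any profile, level 2 shows that $\mathrm{OPT}\le P(2+2Q)+1\le P^{72}$. At an unclean profile the auction's cost is at least $\Lambda$. So a fixed profile is unclean with probability at most $P^{73}/\Lambda$. At most $P^3(Q+1)^6\le P^{424}$ profiles differ from a given one in at most three users, and a union bound completes the proof. ∎

## Appendix B. Proof of Theorem 10

The PCP theorem [16] gives constants $0<b<a<1$ for which the following problem is NP-hard: distinguish $m$-vertex graphs $G$ with independence number at least $am$ from those with independence number at most $bm$. Taking the $c$-th lexicographic power replaces $(a,b)$ by $(a^c,b^c)$. We may therefore assume

$$
b\,(2+\ln(1/b))\le a/10. \tag{5}
$$

All asymptotics below are for $m\to\infty$.

**Step 1: the instance.** Put

$$
\lambda=\lceil\log m\rceil^{\lceil2/\eta\rceil},\quad \beta=2^\lambda,\quad L=\lambda\lceil\log m\rceil,\quad R=m^3,\quad N=R^L .
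$$

The hypergraph has $\beta^6$ disjoint blocks. Each block contains a *pool* of $N$ users and a *switch* user for every pair of pool users. Each pair forms an edge together with its switch.

Set $\Lambda=P^{600}$, and add users with no tasks and zero bids until $n=P^{700}$. Then $K\le n$ and $\beta\le\sqrt P$. Moreover $\log n=O(\lambda\log^2m)$, so $(\log n)^{1-\eta}\le\lambda$ for large $m$. Hence the auction has ratio at most $\beta$. The instance has size quasi-polynomial in $m$ and does not depend on $G$.

**Step 2: the advice.** Let $\Phi(A)$ be the expectation of $\min(F_A(0),\beta^2z_3)$, counting draws with ties as zero. Start from $\{0\}$ and visit the blocks in order. From each block, add a removable subset that maximizes $\Phi$.

Since $0\le\Phi\le\beta^2z_3$, some block increases $\Phi$ by at most $z_3/\beta^4$. Fix this block, and let $A^*$ be the set reached just before it. The block and $A^*$ are the advice. They depend only on $m$ and the auction.

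Put $Z=z_3/\beta^2$. For every removable subset $X$ of the fixed block,

$$
\Pr\big[F_{A^*\cup X}(0)>F_{A^*}(0)+Z/\beta\big]\le4/\beta. \tag{6}
$$

Indeed, the difference of the truncated values is nonnegative by Lemma 2(d), and its mean is at most $Z/\beta^2$. It thus exceeds $Z/\beta$ with probability at most $1/\beta$. By (3), truncation matters with probability at most $3/\beta$.

Also by (3), with probability $1-o(1)$,

$$
F_{\{0\}}(0)>Z. \tag{7}
$$

From now on we use only the pool of the fixed block.

**Step 3: choosing a scale.** We claim that with probability $1-o(1)$, at least half of the pool has weight at least $\beta^{-4}$, and the average weight is at most $\beta^5$.

By (2), with probability $1-o(1)$ the draw is typical and

$$
z_1/\beta^2<t_0^-\le t_0^+\le\beta^2z_1.
$$

Each pool user has $t_i^+>\beta^2z_1$ with probability at most $3/\beta$. Since $w_i\ge t_0^-/t_i^+$, Markov's inequality gives the first assertion. For the second, (2) yields

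$$
\mathbb E\big[\mathbf 1_{\rm typical}\cdot z_1/t_i^-\big]\le1+\int_1^{P^3}\frac{2\beta}{v}\,dv=O(\beta\log P)=o(\beta^3).
$$

So the pool average of $z_1/t_i^-$ is at most $\beta^3$ with probability $1-o(1)$. The claim follows because $w_i\le t_0^+/t_i^-$.

Sort the pool by weight. For $1\le k\le L$, let $\mu_kN$ be the total weight after deleting the $N/R^k$ heaviest users. Then

$$
\beta^{-4}/4\le\mu_1\le\dots\le\mu_L\le\beta^5 .
$$

Hence some $k<L$ satisfies $\mu_{k+1}\le(1+\gamma)\mu_k$, where $\gamma=(4\beta^9)^{1/(L-1)}-1=o(1)$. The reduction computes the weights and takes the first such $k$.

Call the $N/R^{k+1}$ heaviest users *heavy*, the rest of the $N/R^k$ heaviest *medium*, and all others *light*. There are at least $N/(2R^k)$ medium users, and their total weight is at most $\gamma\mu_kN$. Therefore each light user has weight at most $2\gamma\mu_kR^k\le\mu_kR^k$.

**Step 4: embedding the graph.** Include each pool user in a set $U$ independently with probability $m^2R^k/N$. Assign each $i\in U$ an independent uniform vertex $\pi(i)$ of $G$. Put $W=\mu_kR^km^2$, the expected total weight of the light users in $U$.

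Given the draw, $U$ contains a heavy user with probability at most $1/m$. Its medium users have expected total weight at most $\gamma W$. The light weight assigned to any one vertex has mean $W/m$ and variance at most $\mu_kR^k\cdot W/m=W^2/m^3$. Writing $w(X)=\sum_{i\in X}w_i$, we obtain with probability $1-o(1)$ that

$$
\sum_{v\in V(G)}\big|w(\pi^{-1}(v))-W/m\big|=o(W). \tag{8}
$$

Let $A$ consist of $A^*$ and the switches of all pairs $i,j\in U$ for which $\pi(i)\pi(j)$ is an edge of $G$. For $X\subseteq U$, the set $A\cup X$ is removable exactly when $\pi(X)$ is independent.

Set $u=\lfloor Z/(2W)\rfloor$. Since $P^{-6}\le W\le P^7$ and $P^{59}\le Z\le P^{60}$, we have $u\le P^{66}$ and $uW=(1-o(1))Z/2$. The reduction computes

$$
\Delta=F_A(0)-F_A(u\mathbf 1_U)
$$

and accepts if $\Delta\ge auW/2$. If a quantity it needs is undefined or out of range, it rejects.

**Step 5: the required profiles are safe.** The construction depends on the draw only through $k$ and $u$. For the analysis, sample $(U,\pi)$ and a uniformly random ordering of $U$ in advance for every $k$, independently of the draw. If $G$ has an independent set of size at least $am$, fix one such set $I$ and put $X=\pi^{-1}(I)$.

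With probability $1-o(1)$, the following hold for all $k$ and all $u\le P^{66}$:

- every set $A+i$ with $i\in U$ is regular;
- $\langle A,u\mathbf 1_Y\rangle$ is safe for every prefix $Y$ of the random ordering;
- if $I$ exists, then $A\cup X$ is regular and $F_{A\cup X}(0)\le F_{A^*}(0)+Z/\beta$;
- if $I$ exists, then $\langle A\cup X,u\mathbf 1_Y\rangle$ is safe for every initial segment $Y$ of $X$.

Indeed, by (4), (6) and Lemma 4, the total failure probability is

$$
O\big(L\beta/P+L/\beta+LP^{567}/\Lambda\big)=o(1).
$$

**Step 6: a large independent set.** Suppose that $I$ exists. By (8),

$$
(a-o(1))W\le w(X)\le(1+o(1))W.
$$

Thus $u\,w(X)<Z<F_{A\cup X}(0)$ by (7). Lemma 2(d), Theorem 8(a) and Step 5 give

$$
\begin{aligned}
F_A(u\mathbf 1_U)&\le F_{A\cup X}(u\mathbf 1_X)\\
&\le F_{A\cup X}(0)-(1-1/P)\,u\,w(X)+P^{37}\\
&\le F_A(0)+Z/\beta-(a-o(1))uW+P^{37}.
\end{aligned}
$$

Hence $\Delta\ge(a-o(1))uW$. The reduction accepts with probability $1-o(1)$.

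**Step 7: no large independent set.** Suppose that the independence number is at most $bm$. For $Y\subseteq U$, let $J(Y)$ be the set of users in $Y$ who lose at the threshold profile of $F_A(u\mathbf 1_Y)$. If that profile is undefined or unclean, put $J(Y)=\varnothing$.

At a clean threshold profile all users in $A$ lose, so $A\cup J(Y)$ is removable. Hence $\pi(J(Y))$ is independent, and (8) gives

$$
w(J(Y))\le(b+o(1))W\qquad\text{for every }Y\subseteq U .
$$

Let $i_1,\dots,i_M$ be the random ordering of $U$, let $Y_q=\{i_1,\dots,i_q\}$, and define

$$
\Sigma=\sum_{q=1}^Mw_{i_q}\,\mathbf 1[i_q\in J(Y_q)].
$$

On the events of Step 5, summing Theorem 8(b) along the ordering gives

$$
\Delta\le(1+1/P)\,u\Sigma+P^{37}.
$$

Acceptance therefore requires $\Sigma\ge(a/2-o(1))W$.

To bound $\Sigma$, condition only on the draw and on $(U,\pi)$ satisfying (8). The ordering is still uniform. Since $i_q$ is uniform in $U$, the $q$-th term has mean at most $w(U)/M$. Given $Y_q$, the user $i_q$ is uniform in $Y_q$, so the term also has mean at most $(b+o(1))W/q$.

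Use the first bound for $q\le bM$ and the second for $q>bM$. By (5),

$$
\mathbb E\,\Sigma\le\big(b+b(1+\ln(1/b))+o(1)\big)W\le(a/10+o(1))W .
$$

By Markov's inequality and a union bound over the earlier failure events, the reduction accepts with probability at most $1/5+o(1)$.

We have obtained a bounded-error algorithm for an NP-hard problem, with quasi-polynomial running time and advice. Repeating it and fixing its random bits [18] gives deterministic circuits of quasi-polynomial size. ∎
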